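# How Short Can Warm-up Be? A Complexity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis, Islamov and Lucchi explain learning-rate warm-up through $(H_0,H_1)$-smoothness, under which curvature falls with the loss. For non-convex objectives that satisfy the Aiming condition with constant $\theta$, they prove that gradient descent with warm-up reaches accuracy $\varepsilon$ in $O\big(\theta^{-2}(H_0R^2/\varepsilon+H_1R^2)\big)$ iterations, where $R$ is the initial distance to the minimizers. We improve both terms under the same assumptions and prove a matching lower bound. For small $\varepsilon$, the randomized first-order complexity of this class is
$$\Theta\Big(\frac1\theta\sqrt{\frac{H_0R^2}{\varepsilon}}+\frac{(H_1R^2)^{3/4}}{\theta}\Big),$$
with no logarithmic factors. We also find the exact dependence on the initial loss. The optimal method adds randomized momentum to the warm-up step-size and does not need to know $R$. A deterministic version loses one logarithmic factor. For $\theta=1$ the hard instances are star-convex, and they are polynomially harder than convex ones.

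## 1 Introduction

Neural networks are usually trained with a learning rate (LR) that starts small and then grows. Alimisis et al. (2025) trace this practice to the curvature bound
$$\|\nabla^2f(w)\|\le H_0+H_1(f(w)-f^*).$$
A step-size inversely proportional to the right-hand side increases as the loss falls, which is a warm-up. Their main convergence theorem assumes in addition the Aiming condition with constant $\theta$. It states that gradient descent (GD) with such a step-size is $\varepsilon$-optimal after
$$\frac{40H_0R^2}{\theta^2\varepsilon}+\frac{40H_1R^2}{\theta^2}\tag{1}$$
iterations. The second term bounds the length of the warm-up phase.

Their lower bounds concern GD with a fixed LR, so they do not say whether (1) can be improved. Lobanov (2026) has since obtained faster methods, but these assume convexity. We therefore ask:

*How many oracle calls are needed to minimize an $(H_0,H_1)$-smooth function under the Aiming condition, and how many of them must be spent on warm-up?*

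Our contributions are the following.

1. We give a method that needs
$$O\Big(1+\frac1\theta\sqrt{\frac{H_0R^2}{\varepsilon}}+\frac1\theta\sqrt{H_1R^2\,\Lambda}\Big),\qquad \Lambda=\min\Big\{\log\Big(1+\frac{H_1\Delta}{H_0}\Big),\sqrt{H_1R^2}\Big\},$$
oracle calls in expectation, where $\Delta$ bounds the initial suboptimality. It uses the same information as the method behind (1). The set of minimizers need not be convex.

2. We prove a matching lower bound for all randomized first-order algorithms. In particular, the shortest warm-up that can be guaranteed has length of order $(H_1R^2)^{3/4}/\theta$.

3. We derandomize the method at the cost of one logarithmic factor.

4. We deduce that, under $(H_0,H_1)$-smoothness, star-convex minimization is polynomially harder than convex minimization.

## 2 Related Works

**Warm-up and generalized smoothness.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness, which bounds curvature through the gradient norm. Rudomanov et al. (2026) determined the oracle complexity of that class in the convex case. Bounds through the loss appear in Vaswani and Babanezhad (2025), Liu et al. (2025) and Alimisis et al. (2025). Among these works, (1) is the guarantee under the Aiming condition of Liu et al. (2023).

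**Acceleration for convex objectives.** The closest accelerated result is Theorem 5 of Lobanov (2026). For convex $(H_0,H_1)$-smooth functions it gives
$$O\Big(\sqrt{H_0R^2/\varepsilon}+\big(1+\sqrt{H_1R^2}\big)\big(1+\log(\Delta/\varepsilon)\big)\Big)\tag{2}$$
gradient calls. That method needs $R$ and $\Delta$ but no function values. Ours uses function values and $f^*$, but neither $R$ nor $\Delta$. Appendix F of the same paper gives convex guarantees that do not involve $\Delta$, with a deterministic lower bound matching their dependence on $H_1$. We therefore claim no novelty for the $\Delta$-free convex rate in Proposition 2. It is included to make our separation result self-contained.

**Acceleration without convexity.** For uniformly smooth quasar-convex functions, the rate $\theta^{-1}\sqrt{H_0R^2/\varepsilon}$ is attained with low-dimensional searches (Guminov and Gasnikov, 2017). Hinder et al. (2020) attain it up to a logarithm by bisection and prove a lower bound for deterministic methods. Wang and Wibisono (2023) remove the search by using the random momentum of Even et al. (2021).

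**Techniques we borrow.** Our method has the linear coupling form of Allen-Zhu and Orecchia (2017), and its random coupling and bisection follow the works just cited. We analyze it after a change of variables in the loss. Kovalev and Malinovsky (2026) use a related change of variables for generalized Lipschitz functions. Our hard instance builds on the shifted maximum of Nemirovski and Yudin (1983) and on the non-convex chains of Carmon et al. (2020) and Hinder et al. (2020). We hide it by a random rotation, as in Woodworth and Srebro (2017).

## 3 The $(H_0,H_1)$-Smoothness Condition and the Logarithmic Loss

Throughout, $f\colon\mathbb R^d\to\mathbb R$ is twice continuously differentiable, and its set $\mathcal S$ of global minimizers is non-empty. We write $F=f-f^*$.

**Definition 1** (Alimisis et al., 2025). Let $H_0,H_1>0$. The function $f$ is $(H_0,H_1)$-smooth if $\|\nabla^2f(w)\|_2\le H_0+H_1F(w)$ for all $w$.

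Define the warm-up step-size and the *logarithmic loss* by
$$\eta(w)=\frac1{H_0+H_1F(w)},\qquad g(w)=\frac1{H_1}\log\Big(1+\frac{H_1F(w)}{H_0}\Big).$$
Then $\nabla g=\eta\nabla f$. A warm-up step on $f$ is thus a gradient step on $g$ with step-size one.

**Lemma 1.** If $f$ is $(H_0,H_1)$-smooth, then for all $w$:

1. $\nabla^2g(w)\preceq I$, and hence $g(w-\nabla g(w))\le g(w)-\frac12\|\nabla g(w)\|^2$;
2. $\eta(w)F(w)\ge g(w)/(1+H_1g(w))$;
3. $g(w)\le\min\big\{\frac12\operatorname{dist}(w,\mathcal S)^2,\ \operatorname{dist}(w,\mathcal S)/\sqrt{H_1}\big\}$.

The proof is in Appendix A. The function $g$ need not be convex even if $f$ is, so the method must tolerate non-convexity in any case.

## 4 Theoretical Analysis under $(H_0,H_1)$-Smoothness

Appendix B proves the upper bounds of this section, and Appendix C proves the lower bound.

### 4.1 Notation and Assumptions

**Definition 2** (Liu et al., 2023). The function $f$ satisfies the Aiming condition with constant $\theta$ if every $w$ has a nearest point $\pi(w)\in\mathcal S$ with
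$$\langle\nabla f(w),w-\pi(w)\rangle\ge\theta F(w).$$

We take $\theta\in(0,1]$; a larger constant implies the condition with $\theta=1$. Convex functions satisfy it with $\theta=1$.

Let $\mathcal A$ be the class of $(H_0,H_1)$-smooth functions, in any dimension, that satisfy Definition 2 together with $\operatorname{dist}(w_0,\mathcal S)\le R$ and $F(w_0)\le\Delta$. We allow $\Delta=\infty$. Set
$$\kappa=H_1R^2,\qquad \Lambda=\min\Big\{\log\Big(1+\frac{H_1\Delta}{H_0}\Big),\sqrt\kappa\Big\},\qquad \mathcal N=\frac1\theta\Big(\sqrt{\frac{H_0R^2}\varepsilon}+\sqrt{\kappa\Lambda}\Big).$$
Lemma 1 gives $H_1g(w_0)\le\Lambda$. Also $\sqrt{\kappa\Lambda}\le\kappa^{3/4}$, with equality when $\Delta=\infty$.

A *first-order algorithm* chooses each query point as a measurable function of a random seed and of the values and gradients seen so far. It may know $f^*$ and all parameters of $\mathcal A$. Its output counts as a query.

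### 4.2 Lower Bounds for First-Order Algorithms

**Theorem 1.** There is an absolute constant $c\in(0,1)$ with the following property. Let
$$0<\varepsilon\le\min\{cH_0R^2,\ H_0/H_1,\ \Delta/7\}.$$
For every randomized first-order algorithm there is a $C^\infty$ function $f\in\mathcal A$ such that, with probability at least $1/2$, each of the first $c\mathcal N$ queries has $F>\varepsilon$. This function satisfies $\langle\nabla f(w),w-p\rangle\ge\theta F(w)$ for all $w$ and all $p\in\mathcal S$.

For the $H_1$ term, the hard function is the exponential of a chain that reveals one coordinate per query. Each solved coordinate removes a fixed amount from the exponent. Exponentiation adds the squared gradient of the chain to the curvature. The chain must therefore have a small gradient everywhere as well as a small Hessian, and this is the main constraint on the construction.

### 4.3 Convergence with Adaptive Warm-up and Momentum

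Let $z_0=w_0$ and $a_0=2$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$. We iterate
$$\begin{aligned}
y_k&=z_k+\xi_k^{1/a_k}(w_k-z_k),\\
w_{k+1}&=y_k-\eta(y_k)\nabla f(y_k),\\
z_{k+1}&=z_k-a_k\,\eta(y_k)\nabla f(y_k),\\
a_{k+1}&=a_k+\frac{\theta}{3\,(1+H_1g(w_{k+1}))}.
\end{aligned}\tag{3}$$
An iteration uses one gradient and two function values. The inputs are $H_0,H_1,\theta$ and $f^*$, as for (1). The weight $a_k$ controls the momentum, and it has its own warm-up: it grows slowly while the loss is large.

**Theorem 2.** Let $f\in\mathcal A$ and $\varepsilon>0$. Let $T$ be the first $k$ at which (3) has $F(w_k)\le\varepsilon$. Then
$$\mathbb E\,T\le1+24\,\mathcal N\le1+\frac{24}\theta\sqrt{\frac{H_0R^2}\varepsilon}+\frac{24}\theta(H_1R^2)^{3/4}.$$

**Corollary 1.** In the range of Theorem 1, the minimax expected number of oracle calls on $\mathcal A$ is $\Theta(\mathcal N)$, with absolute constants.

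Compared with (1), the exponent of $H_0R^2/\varepsilon$ falls from $1$ to $1/2$, that of $H_1R^2$ from $1$ to $3/4$, and that of $1/\theta$ from $2$ to $1$.

For $\varepsilon\le H_0/H_1$ we have $\Lambda\le\log(1+\Delta/\varepsilon)$. Theorem 2 then replaces the logarithm in (2) by its square root, and it does not assume convexity. This logarithm can be as large as $\sqrt\kappa$, as the function $\frac{H_0}{H_1}(\cosh(\sqrt{H_1}w)-1)$ shows.

The step-size $\eta$ reaches half of its peak value when $F=H_0/H_1$. Take this moment as the end of warm-up. For large $\kappa$ and $\Delta=\infty$, Corollary 1 shows that the optimal worst-case length of warm-up is $\Theta(\kappa^{3/4}/\theta)$.

The proof of Theorem 2 uses two supermartingales. One keeps $g(w_k)$ below $g(w_0)$ in expectation. The other keeps it below $O(R^2/a_k^2)$. Integrating the smaller of these bounds over the values taken by $a_k$ produces $\sqrt{\kappa\Lambda}$.

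Part of the improvement is available without momentum. For uniformly smooth quasar-convex functions, the dependence on $\theta$ below is due to Guminov and Gasnikov (2017).

**Proposition 1.** For $f\in\mathcal A$, GD with step-size $\eta(w_k)$ reaches $F\le\varepsilon$ within $\theta^{-1}(H_0R^2/\varepsilon+H_1R^2)$ iterations.

### 4.4 Extension to the Deterministic and Convex Settings

**Theorem 3.** Let $f\in\mathcal A$ and $\varepsilon>0$. The random choice of $y_k$ in (3) can be replaced by a deterministic bisection on $[w_k,z_k]$ so that $T\le1+24\mathcal N$. Each iteration then uses one gradient and $O(\log(2+\mathcal N))$ function values.

**Proposition 2.** Let $f\in\mathcal A$ be convex, and let $\mu=\min\{\Lambda,\kappa^{1/5}\}$. Normalized gradient steps followed by (3) with $\theta=1$ reach $F\le\varepsilon$ in at most
$$1+25\Big(\sqrt{H_0R^2/\varepsilon}+\sqrt{\kappa\mu}\Big)$$
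iterations in expectation.

Take $\theta=1$, $\Delta=\infty$, $\varepsilon=H_0/H_1$ and $\kappa$ large. The functions of Theorem 1 are then star-convex about each of their minimizers, and they require $\Omega(\kappa^{3/4})$ calls. Convex functions require only $O(\kappa^{3/5})$. Under uniform smoothness, by contrast, the two classes have randomized complexity of the same order.

## 5 Conclusion, Limitations, and Future Work

We determined the randomized first-order complexity of $(H_0,H_1)$-smooth minimization under the Aiming condition, up to absolute constants. The warm-up step-size attains it when combined with a momentum weight that also responds to the loss.

The lower bound requires high dimension and the range of $\varepsilon$ in Theorem 1. For deterministic algorithms, our bounds differ by a logarithmic factor. The method uses exact gradients and known $H_0,H_1,\theta,f^*$, and we have not tested it on neural networks. Stochastic gradients, and curvature bounds that are nonlinear in the loss, are natural next cases.

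# Appendix

## A Useful Lemmas

**Proof of Lemma 1.** Differentiation gives
$$\nabla^2g=\eta\nabla^2f-H_1\nabla g\nabla g^\top\preceq I-H_1\nabla g\nabla g^\top.$$
This proves the first claim. The second follows from $H_1\eta F=1-e^{-H_1g}$ and $e^{-t}\le1/(1+t)$ for $t\ge0$.

For the third, fix $p\in\mathcal S$ and a unit vector $u$, and let $\gamma(t)=H_1g(p+tu)$. Then $\gamma(0)=\gamma'(0)=0$ and $\gamma''\le H_1-(\gamma')^2$. Hence $\gamma'(t)\le H_1t$ for $t\ge0$. Also $\gamma'\le\sqrt{H_1}$, because $\gamma'$ is decreasing wherever it exceeds this value. Integrating both bounds finishes the proof. ∎

The usual potential $\frac12\|z-w^*\|^2$ needs a fixed minimizer $w^*$, whereas the projection in Definition 2 moves with the iterate. We build a substitute from the function of Asplund (1969):
$$D(w)=\tfrac12\operatorname{dist}(w,\mathcal S)^2,\qquad \varphi(w)=\tfrac12\|w\|^2-D(w)=\max_{p\in\mathcal S}\big\{\langle w,p\rangle-\tfrac12\|p\|^2\big\}.$$
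The function $\varphi$ is convex, and $\pi(w)$ is a subgradient of $\varphi$ at $w$. For $a>1$ define
$$\Phi_a(w,z)=\tfrac12\|z\|^2-a\varphi(w)+(a-1)\,\varphi\Big(\frac{aw-z}{a-1}\Big).$$

**Lemma 2.** For all $w,z,y,G\in\mathbb R^d$:

1. $\Phi_a(w,z)$ is non-increasing in $a$;
2. if $y\in[w,z]$, then $\Phi_a(w,z)\ge\Phi_a(y,z)\ge\Phi_a(z,z)=D(z)\ge0$;
3. $\Phi_a(y-G,z-aG)\le\Phi_a(y,z)-a\langle G,z-\pi(y)\rangle+\frac{a^2}2\|G\|^2$.

*Proof.* With $t=1/(a-1)$,
$$\Phi_a(w,z)=\tfrac12\|z\|^2-\varphi(w)+\frac{\varphi(w+t(w-z))-\varphi(w)}t.$$
Difference quotients of a convex function are non-decreasing in $t$. This gives the first claim.

For the second, let $\phi(s)=\varphi(z+s(w-z))$ and $r=a/(a-1)>1$. Then
$$\Phi_a(z+s(w-z),z)=\tfrac12\|z\|^2-a\phi(s)+(a-1)\phi(rs).$$
This is locally Lipschitz in $s$. For almost every $s\ge0$ its derivative is $a(\phi'(rs)-\phi'(s))\ge0$.

For the third, replacing $(y,z)$ by $(y-G,z-aG)$ leaves $ay-z$ unchanged. The change in $\Phi_a$ is therefore
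$$-a\langle G,z\rangle+\tfrac{a^2}2\|G\|^2-a\big(\varphi(y-G)-\varphi(y)\big).$$
Now use $\varphi(y-G)-\varphi(y)\ge-\langle G,\pi(y)\rangle$. ∎

The next lemma covers every choice of the coupling point $y_k$. Write $G_k=\nabla g(y_k)$ and
$$V_k=\Phi_{a_k}(w_k,z_k)+a_k^2g(w_k),\qquad E_k=g(w_k)+\frac{\|z_k-w_k\|^2}{2a_k(a_k-1)},$$
$$e_k=a_k\big(g(y_k)-g(w_k)\big)+\langle G_k,y_k-z_k\rangle.$$
By Lemmas 1 and 2,
$$V_k\ge a_k^2g(w_k),\qquad E_k\ge g(w_k),\qquad V_0\le\tfrac52R^2,\qquad E_0=g(w_0).\tag{4}$$

**Lemma 3.** Let $f\in\mathcal A$, let $y_k\in[w_k,z_k]$ be arbitrary, and perform the last three updates of (3). Then
$$V_{k+1}\le V_k+a_ke_k-\frac{a_k\theta}4\eta(y_k)F(y_k),\qquad E_{k+1}\le E_k+\frac{e_k}{a_k}.$$

*Proof.* We drop the index $k$ and mark the index $k+1$ by a plus sign. Lemma 1 gives $g(w^+)\le g(y)-\frac12\|G\|^2$. Together with the three parts of Lemma 2 and the Aiming condition, this yields
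$$\begin{aligned}
\Phi_{a^+}(w^+,z^+)+a^2g(w^+)&\le\Phi_a(w,z)-a\langle G,z-\pi(y)\rangle+a^2g(y)\\
&=V+ae-a\langle G,y-\pi(y)\rangle\\
&\le V+ae-a\theta\,\eta(y)F(y).
\end{aligned}$$
Since $a\ge2$, we have $a^++a\le2a+\frac13\le\frac94a$. Using $g(w^+)\le g(y)$ and the second part of Lemma 1,
$$\big((a^+)^2-a^2\big)g(w^+)=\frac{(a^++a)\theta}3\cdot\frac{g(w^+)}{1+H_1g(w^+)}\le\frac34a\theta\,\eta(y)F(y).$$
Adding the two displays proves the first inequality.

Next, $z^+-w^+=(z-y)-(a-1)G$ and $\|z-y\|\le\|z-w\|$. Since $a^+\ge a$,
$$E^+\le g(y)-\frac12\|G\|^2+\frac{\|z-w\|^2}{2a(a-1)}+\frac1a\langle G,y-z\rangle+\frac{a-1}{2a}\|G\|^2\le E+\frac ea.\qquad∎$$

## B Missing Proofs for Section 4

### B.1 Convergence under the Aiming Condition

**Proof of Theorem 2.** Assume $F(w_0)>\varepsilon$, since otherwise $T=0$.

*Two supermartingales.* Condition on $\xi_0,\dots,\xi_{k-1}$. Put $a=a_k$ and $\gamma(s)=g(z_k+s(w_k-z_k))$. The variable $\xi_k^{1/a}$ has density $as^{a-1}$ on $[0,1]$. The conditional mean of $e_k$ is therefore
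$$\int_0^1\big(a\gamma(s)+s\gamma'(s)\big)as^{a-1}\,ds-a\gamma(1)=a\big[s^a\gamma(s)\big]_0^1-a\gamma(1)=0.$$
For fixed $k$ all these variables are bounded. By Lemma 3, $(V_k)$ and $(E_k)$ are non-negative supermartingales.

For $\alpha\ge2$ let $\tau_\alpha=\min\{k:a_k>\alpha\}$, which is a stopping time. Optional stopping and (4) give
$$\mathbb E\big[g(w_{\tau_\alpha})\mathbf 1\{\tau_\alpha<T\}\big]\le\min\{g(w_0),\ V_0/\alpha^2\}.\tag{5}$$
Let $g_\varepsilon=H_1^{-1}\log(1+H_1\varepsilon/H_0)$. Before time $T$ we have $g(w_k)>g_\varepsilon$. Hence
$$\mathbb P(\tau_\alpha<T)\le\min\{1,\ V_0/(g_\varepsilon\alpha^2)\}.\tag{6}$$

*Counting iterations.* For $k\ge1$, we have $\tau_\alpha=k$ exactly when $\alpha\in[a_{k-1},a_k)$. This interval has length $\theta/(3(1+H_1g(w_k)))$. Summing over $1\le k<T$ gives
$$T-1=\frac3\theta\int_2^\infty\mathbf 1\{\tau_\alpha<T\}\big(1+H_1g(w_{\tau_\alpha})\big)\,d\alpha,$$
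which also holds if $T=\infty$. Take expectations, and use (5), (6) and $\int_0^\infty\min\{A,B/\alpha^2\}\,d\alpha=2\sqrt{AB}$. We obtain
$$\mathbb ET-1\le\frac6\theta\Big(\sqrt{V_0/g_\varepsilon}+H_1\sqrt{V_0\,g(w_0)}\Big)\le\frac{6\sqrt{5/2}}\theta\Big(\sqrt{R^2/g_\varepsilon}+\sqrt{\kappa\Lambda}\Big).$$

There are two cases.

- If $\varepsilon\le H_0/H_1$, concavity of the logarithm gives $g_\varepsilon\ge\varepsilon\log2/H_0$.
- If $\varepsilon>H_0/H_1$, then $\Lambda\ge H_1g(w_0)\ge H_1g_\varepsilon\ge\log2$, so $R^2/g_\varepsilon\le\kappa\Lambda/(\log2)^2$.

In both cases $\sqrt{R^2/g_\varepsilon}\le\theta\mathcal N/\log2$. Finally, $6\sqrt{5/2}\,(1+1/\log2)<24$. ∎

Method (3) makes at most $2T+1$ oracle calls, and $\mathcal N\ge1$ in the range of Theorem 1. Corollary 1 thus follows from Theorems 1 and 2.

**Proof of Proposition 1.** Let $G=\nabla g(w_k)$. The Aiming condition gives
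$$D(w_{k+1})\le\tfrac12\|w_k-G-\pi(w_k)\|^2\le D(w_k)-\theta\eta(w_k)F(w_k)+\tfrac12\|G\|^2.$$
Add the descent inequality of Lemma 1. Whenever $F(w_k)>\varepsilon$, the non-negative quantity $D+g$ falls by at least $\theta\varepsilon/(H_0+H_1\varepsilon)$. Its initial value is at most $R^2$. ∎

### B.2 Convergence in the Deterministic Setting

**Proof of Theorem 3.** Again assume $F(w_0)>\varepsilon$. Put
$$t=\frac{\theta\varepsilon}{4(H_0+H_1\varepsilon)},\qquad \ell_k=\|w_k-z_k\|,\qquad \gamma(s)=g(z_k+s(w_k-z_k)).$$
By Lemma 1, $\gamma''\le\ell_k^2$.

If $\gamma(0)\le\gamma(1)$, take $y_k=z_k$. Otherwise bisect $[0,1]$, keeping an interval $[s_-,s_+]$ with $\gamma(s_-)>\gamma(1)\ge\gamma(s_+)$. Stop when $\ell_k^2(s_+-s_-)\le t$, and take $y_k=z_k+s_+(w_k-z_k)$. The derivative $\gamma'$ is negative somewhere in the final interval, so $\gamma'(s_+)\le t$.

In both cases $g(y_k)\le g(w_k)$ and $e_k\le t$. In particular, $g(w_k)\le g(w_0)$ for all $k$. If $k+1<T$, then $F(y_k)\ge F(w_{k+1})>\varepsilon$, and Lemma 3 gives $V_{k+1}\le V_k$. Thus (5) and (6) hold for this deterministic sequence, and the counting argument gives $T\le1+24\mathcal N$.

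It remains to bound the cost of a bisection. For $k<T$,
$$a_k^2\|G_k\|^2\le2a_k^2g(y_k)\le2V_0\le5R^2.$$
Since $\ell_{k+1}\le\ell_k+a_k\|G_k\|$, we get $\ell_k\le\sqrt5Rk$. By the two cases in Appendix B.1, either $\kappa\le H_0R^2/\varepsilon$ or $\Lambda\ge\log2$. Hence
$$\ell_k^2/t\le20k^2(H_0R^2/\varepsilon+\kappa)/\theta\le40k^2\mathcal N^2.$$
Each bisection therefore takes $O(\log(2+\mathcal N))$ steps. ∎

### B.3 Convergence in the Convex Setting

**Proof of Proposition 2.** We use the classical argument for normalized gradient steps (Nesterov, 2018, Section 3.2). Let $w^*=\pi(w_0)$ and
$$\lambda_k=H_1g(w_k),\qquad r_k=\lambda_k/\sqrt{H_1},\qquad u_k=\frac{\nabla f(w_k)}{\|\nabla f(w_k)\|},\qquad w_{k+1}=w_k-r_ku_k.$$
If a gradient vanishes, we have found a minimizer and stop.

By the third part of Lemma 1, $f(w^*+r_ku_k)\le f(w_k)$. Convexity then gives $\langle u_k,w_k-w^*\rangle\ge r_k$, so
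$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-r_k^2.$$
All iterates stay within distance $R$ of $w^*$, and $\bar\lambda_k=\min_{j\le k}\lambda_j$ satisfies $(k+1)\bar\lambda_k^2\le\kappa$.

Stop at the first $n$ with $\bar\lambda_n^3\le n+1$. Then $\bar\lambda_n^5\le\kappa$ and $\bar\lambda_n\le\Lambda$, so $\bar\lambda_n\le\mu$. If $n\ge1$, then $n<\bar\lambda_{n-1}^3\le\Lambda^3$ and $n^{5/3}<n\bar\lambda_{n-1}^2\le\kappa$. Hence $n\le\mu^3\le\sqrt{\kappa\mu}$.

Now run (3) from the best iterate. Theorem 2 applies with $\theta=1$ and with $\mu$ in place of $\Lambda$. ∎

## C Lower Bounds

Both terms of Theorem 1 come from one construction.

**Lemma 4.** There is an absolute constant $C\ge1$ with the following property. Let $W\ge4$ be real, let $N\ge2$ be an even integer, and put $M=N/W$. For some $d$ there is a random $C^\infty$ function $h\colon\mathbb R^d\to[0,\infty)$ such that:

- **(a)** $h$ vanishes at a point of norm $\sqrt N$, and $h(0)\le1+M$;
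- **(b)** $\|\nabla^2h\|\le CW$ and $\|\nabla h\|^2\le C(1+M/W)$ everywhere;
- **(c)** for every $x$ and every zero $p$ of $h$,
$$\langle\nabla h(x),x-p\rangle\ge\omega(h(x)),\qquad \omega(t):=\max\{\min\{t,\tfrac14\},\ t-M\};$$
- **(d)** for every first-order algorithm, with probability at least $1/2$, each of its first $N/2$ queries has $h\ge(1+M)/2$.

Properties (a)–(c) hold for every realization. We prove the lemma in Appendices C.1–C.3, where $O(\cdot)$ hides only absolute constants.

### C.1 The Chain

Fix a non-decreasing $C^\infty$ function $\psi\colon\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,\frac12]$ and equals $1$ on $[\frac34,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\le2\|\psi''\|_\infty\psi$. Let $\chi(t)=\min\{t_+,2\}$. For $v\in\mathbb R^N$ define
$$m(v)=\max_iv_i,\qquad P_i(v)=\chi(v_i)+\frac1W\sum_{l>i}\psi(v_l),$$
$$Q(v)=\max_{1\le i\le N}P_i(v)+(m(v)-2)_+.$$
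The function $Q$ is Lipschitz and non-decreasing in each coordinate. It satisfies $Q(v)\ge\chi(m(v))$, and it vanishes exactly when $v\le0$ coordinatewise.

For almost every $v$, the coordinates are distinct, none equals $0$ or $2$, and $\max_jP_j$ is differentiable. Fix such a $v$ and an index $i$ that attains the maximum. The gradient of the maximum at $v$ is then $\nabla P_i(v)$.

**Aiming inequality.** Since $\psi'(t)t\ge0$,
$$\langle\nabla Q(v),v\rangle\ge v_i\mathbf 1\{0<v_i<2\}+m(v)\mathbf 1\{m(v)>2\}\ge\chi(v_i)+(m(v)-2)_+.$$
Equivalently,
$$\langle\nabla Q(v),v\rangle\ge Q(v)-\frac1W\sum_{l>i}\psi(v_l).\tag{7}$$
The right-hand side is at least $Q(v)-M$, and it equals $Q(v)$ if the sum vanishes. If the sum is positive, let $j>i$ be the first index with $\psi(v_j)>0$. Then $P_i\ge P_j$ gives
$$\chi(v_i)\ge\chi(v_j)-\psi(v_j)/W\ge\tfrac12-\tfrac1W\ge\tfrac14.$$
In all cases,
$$\langle\nabla Q(v),v\rangle\ge\omega(Q(v)).\tag{8}$$

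**Gradient bound.** Let $\Psi(v)=\frac1W\sum_l\psi(v_l)$. Then $\|\nabla\Psi\|=O(\sqrt N/W)$ and $\|\nabla^2\Psi\|=O(1/W)$. We claim that $\Gamma=Q-\Psi$ is $O(1)$-Lipschitz.

First, $\max_jP_j\ge\Psi$. This is clear if $\Psi(v)=0$. Otherwise, the first index $j$ with $\psi(v_j)>0$ has $P_j\ge\Psi+\frac12-\frac1W$. For the maximizing index $i$ it follows that
$$\frac1W\sum_{l\le i}\psi(v_l)=\chi(v_i)+\Psi(v)-P_i(v)\le2.$$
Hence, almost everywhere,
$$\|\nabla\Gamma(v)\|\le2+\frac1W\Big(\sum_{l\le i}\psi'(v_l)^2\Big)^{1/2}\le2+O(W^{-1/2}),$$
which proves the claim.

### C.2 Smoothing

Let $\delta=1/(4W)$. Let $\rho$ be the probability density proportional to $e^{-1/(t(1-t))}$ on $(0,1)$. Its Fisher information $I_\rho=\int(\rho')^2/\rho$ is finite. Let $\zeta\in[0,\delta]^N$ have independent coordinates, each $\zeta_i/\delta$ having density $\rho$. Put
$$\bar Q(v)=\mathbb E\,Q(v-\zeta),$$
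and define $\bar\Gamma$ and $\bar\Psi$ in the same way. The function $\bar Q$ is $C^\infty$, vanishes exactly when $v\le0$, and satisfies $\bar Q(\mathbf 1)\le1+M$.

**Derivatives.** For unit vectors $u,u'$, moving one derivative onto the density gives
$$\langle u',\nabla^2\bar\Gamma(v)u\rangle=\frac1\delta\,\mathbb E\Big[\langle\nabla\Gamma(v-\zeta),u'\rangle\sum_iu_i\frac{\rho'}\rho(\zeta_i/\delta)\Big].$$
The terms of the sum are independent and centered, so the sum has second moment $I_\rho$. By Cauchy–Schwarz, $\|\nabla^2\bar\Gamma\|=O(1/\delta)$. Since $\bar Q=\bar\Gamma+\bar\Psi$, there is an absolute constant $C_1$ with
$$\|\nabla^2\bar Q\|\le C_1W,\qquad \|\nabla\bar Q\|\le L:=C_1(1+\sqrt N/W).\tag{9}$$

**Aiming inequality.** We claim that
$$\langle\nabla\bar Q(v),u\rangle\ge\omega(\bar Q(v))\qquad\text{whenever }u\ge v.\tag{10}$$
Since $\nabla Q\ge0$ and $u\ge v-\zeta$, the left-hand side is at least $\mathbb E\langle\nabla Q(v-\zeta),v-\zeta\rangle$. By (8), this expectation is at least $\bar Q(v)-M$. It is also at least $\min\{\bar Q(v),\frac14\}$:

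- If $m(v)\le\frac12$, every $\psi(v_l-\zeta_l)$ vanishes, and (7) gives the bound $\bar Q(v)$.
- If $m(v)>\frac12$, then $Q(v-\zeta)\ge\frac12-\delta\ge\frac14$ for every $\zeta$, and (8) gives the bound $\frac14$.

**Chain property.** Let $O_k=\{v:|v_l-1|<\delta\text{ for all }l\ge k\}$. We claim that
$$\text{on }O_k,\ \bar Q\text{ depends only on }v_1,\dots,v_k,\quad\text{and}\quad\bar Q\ge\tfrac12+\tfrac{N-k}W.\tag{11}$$
Let $v\in O_k$ and $v'=v-\zeta$. For $l\ge k$ we have $v'_l\in(1-2\delta,1+\delta)$. Hence $\psi(v'_l)=1$, and these coordinates do not affect $(m(v')-2)_+$. For $i>k$,
$$P_i(v')-P_k(v')\le3\delta-1/W<0.$$
The maximum is thus attained at some $i\le k$, and those $P_i(v')$ depend only on $v'_1,\dots,v'_k$. Finally, $P_k(v')\ge\frac12+\frac{N-k}W$. Averaging over $\zeta$ proves (11).

### C.3 Hiding the Chain

Let $d=N+\lceil72N^3/\delta^2\rceil$. Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $u_1,\dots,u_N$. To handle queries of unbounded norm, we take a smooth maximum of the rotated chain and a radial function. Put
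$$h_1(x)=\bar Q(\mathbf 1-U^\top x),\qquad q(x)=2L\big(\sqrt{N+\|x\|^2}-2\sqrt N\big),\qquad b=L\sqrt N,$$
$$J(t)=\int_0^t\psi(s+\tfrac12)\,ds,\qquad h=h_1+b\,J\Big(\frac{q-h_1}b\Big).$$
The function $J$ is convex and non-negative, and it vanishes exactly on $(-\infty,0]$. For $t\ge\frac14$ it equals $t-c_0$, where $c_0\in(0,\frac14)$.

**Property (a).** We have $q<0$ on the ball of radius $\sqrt N$, so $h=h_1$ there. Thus $h(U\mathbf 1)=0$ and $h(0)=\bar Q(\mathbf 1)\le1+M$.

**Property (b).** Let $\lambda=J'((q-h_1)/b)\in[0,1]$. Then
$$\nabla h=(1-\lambda)\nabla h_1+\lambda\nabla q,$$
$$\nabla^2h=(1-\lambda)\nabla^2h_1+\lambda\nabla^2q+\frac{J''}b(\nabla q-\nabla h_1)(\nabla q-\nabla h_1)^\top.$$
We have $\|\nabla q\|\le2L$, $\|\nabla^2q\|\le2L/\sqrt N$ and $L/\sqrt N\le2C_1$. With (9), this gives $\|\nabla^2h\|=O(W)$ and $\|\nabla h\|^2\le4L^2=O(1+M/W)$.

**Property (c).** If $h(p)=0$, then $\mathbf 1-U^\top p\le0$ and $q(p)\le0$. Apply (10) with $v=\mathbf 1-U^\top x$ and $u=U^\top(p-x)\ge v$. Together with the convexity of $q$, this gives
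$$\langle\nabla h(x),x-p\rangle\ge(1-\lambda)\,\omega(h_1(x))+\lambda q(x).\tag{12}$$
Since $J(t)\le tJ'(t)$, we also have $h\le(1-\lambda)h_1+\lambda q$. The right-hand side of (12) is therefore at least $h-M$. If $h_1\le\frac14$, then $\omega(h_1)=h_1$, and it is at least $h$. If $h_1>\frac14$, it is at least $\frac14$, because $\lambda>0$ implies $q>h_1$.

**Property (d).** Call $x$ *far* if $\|x\|>6\sqrt N$. By (9), $h_1(x)\le L(\|x\|+\sqrt N)$. At far points we thus have $q-h_1>b$ and $q>8b$. Consequently $h=q-c_0b$ there, which does not depend on $U$. Moreover, by (11) with $k=1$, every far point satisfies
$$h(x)\ge b\ge h_1(0)\ge(1+M)/2.$$

Fix the seed of the algorithm and run it against the following surrogate oracle. A far query is answered using $q-c_0b$. If the $k$-th query is not far, it is answered using the formula for $h$ with $\bar Q(v)$ replaced by $\bar Q(v_1,\dots,v_k,1,\dots,1)$. The $k$-th answer uses only $u_1,\dots,u_k$, so the $k$-th query $x_k$ is a function of $u_1,\dots,u_{k-1}$.

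Given these columns, each $u_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\mathbb P\big(x_k\text{ is not far and }|\langle u_l,x_k\rangle|\ge\delta\big)\le\frac{36N}{\delta^2(d-N)}\le\frac1{2N^2}.$$
Take a union bound over $k\le N/2$ and $l\ge k$. With probability at least $1/2$, each $x_k$ with $k\le N/2$ either is far or satisfies $\mathbf 1-U^\top x_k\in O_k$.

The sets $O_k$ are open. On this event, (11) therefore shows that each surrogate answer equals the true value and gradient of $h$. By induction, the true run makes the same first $N/2$ queries. Those that are not far satisfy $h\ge h_1\ge\frac12+\frac{N-k}W\ge\frac{1+M}2$. This completes the proof of Lemma 4. ∎

### C.4 Proof of Theorem 1

Translate so that $w_0=0$. Both instances below are increasing functions of $h(\sqrt N\,w/R)$ that vanish when $h$ does. By (a), they have $f^*=0$ and $\operatorname{dist}(0,\mathcal S)\le R$. A query to $f$ can be simulated by one query to $h$. Averaging (d) over $U$ gives a fixed realization for which (d) holds with respect to the seed alone.

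**The $H_0$ term.** Let
$$W=\sqrt{\frac{H_0R^2}{14C\varepsilon}}.$$
For small enough $c$, the assumption $\varepsilon\le cH_0R^2$ gives $W\ge18$. Let $N$ be the largest even integer not exceeding $W/(9\theta)$. Then $N\ge W/(18\theta)$ and $\theta M\le\frac19$. Define
$$f(w)=\frac{7\varepsilon}{1+M}\,\Xi\big(h(\sqrt N\,w/R)\big),\qquad \Xi(t)=\frac{t^2}{1+t}.$$

*Smoothness.* For $t\ge0$ we have $0\le\Xi'\le1$ and $\Xi''=2/(1+t)^3$. Since $h\ge0$ and $\|\nabla^2h\|\le CW$, we have $\|\nabla h\|^2\le2CWh$. Hence $\Xi''(h)\|\nabla h\|^2\le CW$, and
$$\|\nabla^2f\|\le\frac{7\varepsilon}{1+M}\cdot\frac{MW}{R^2}\cdot2CW\le H_0.$$

*Aiming.* We have $\Xi(t)=\Xi'(t)\big(t-\frac t{2+t}\big)$. By (c), it suffices to check that $\omega(t)\ge\theta\big(t-\frac t{2+t}\big)$. This is clear for $t\le\frac14$. For $t>\frac14$ we have $\frac t{2+t}\ge\frac19$, and
$$\omega(t)\ge\tfrac{1-\theta}4+\theta(t-M)\ge\theta\big(t-\tfrac19\big).$$

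*Values.* By (a), $f(0)\le7\varepsilon\le\Delta$. If $h\ge(1+M)/2$, then $\Xi(h)\ge h/3$, so $f\ge7\varepsilon/6$.

By (d), with probability at least $1/2$, none of the first $N/2$ queries is $\varepsilon$-optimal, where
$$\frac N2\ge\frac1{36\sqrt{14C}}\cdot\frac1\theta\sqrt{\frac{H_0R^2}\varepsilon}.\tag{13}$$

**The $H_1$ term.** The assumption $\varepsilon\le H_0/H_1$ gives $\kappa\le H_0R^2/\varepsilon$. If $\Lambda<32C$, then (13) is already a constant multiple of $\mathcal N$, and we are done. Assume therefore that $\Lambda\ge32C$. Put
$$\beta=4\theta,\qquad \nu=\frac\Lambda{2C}\ge16,\qquad W=\sqrt{\frac\kappa{2\Lambda}}.$$
Since $\kappa\ge\Lambda^2$, we have $W\ge\sqrt{\Lambda/2}\ge4\ge\beta$. Let $N$ be the largest even integer not exceeding $\nu W/\beta$. Then $\nu/2\le\beta M\le\nu$. Define
$$f(w)=\frac{H_0}{H_1}\Big(\exp\big(\beta\,h(\sqrt N\,w/R)\big)-1\Big).$$

*Smoothness.* We have $H_0+H_1f=H_0e^{\beta h}$. By (b), $N=MW$ and $\beta\le W$,
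$$\begin{aligned}
\frac{\|\nabla^2f\|}{H_0+H_1f}&\le\frac N\kappa\Big(C\beta W+C\beta^2\big(1+\tfrac MW\big)\Big)\\
&\le\frac C\kappa\big(2\nu W^2+\nu^2\big)=\frac12+\frac{\Lambda^2}{4C\kappa}\le1.
\end{aligned}$$

*Aiming.* By (c), every $p\in\mathcal S$ satisfies
$$\langle\nabla f(w),w-p\rangle\ge\frac{H_0}{H_1}e^{\beta h}\min\{\beta h,\theta\}\ge\theta\,\frac{H_0}{H_1}e^{\beta h}\big(1-e^{-\beta h}\big)=\theta f(w).$$

*Values.* By (a), $\beta h(0)\le4+\nu\le\Lambda$, so $f(0)\le\Delta$. If $h\ge(1+M)/2$, then $\beta h\ge\nu/4\ge4$, so $f>H_0/H_1\ge\varepsilon$.

By (d), with probability at least $1/2$, none of the first $N/2$ queries is $\varepsilon$-optimal, where
$$\frac N2\ge\frac{\nu W}{4\beta}=\frac1{32\sqrt2\,C}\cdot\frac{\sqrt{\kappa\Lambda}}\theta.\tag{14}$$

Choose the instance for which the bound in (13) or (14) is larger. For a small enough absolute constant $c$, that bound is at least $c\mathcal N$. ∎
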